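# Sharp fluid limits and bounded regret for online matching on stochastic block models

Claude

*Autonomous unpublished manuscript*

## Abstract

Cherifa, Calauzènes and Perchet showed that, on a sparse stochastic block model with $N$ offline nodes, the matching built by Ex-ante Balance follows a differential inclusion. Their error at confidence $1-\delta$ is of order $N^{3/4}\delta^{-1/4}$. We reduce it to $4\sqrt{N\log(2/\delta)}$ plus a constant, summed over all classes and simultaneously for all times. A central limit theorem shows that the order $\sqrt N$ is exact. We then prove the same rate for a broad family of index policies that see the edges before deciding, including Ex-post Balance. For these policies we identify the limiting inclusion and prove that its solution is unique. Finally, when the connection probabilities are unknown, we analyze an optimistic version of Balance. Outside finitely many values of $T/N$, its expected regret is $O(\log T)$, and it is $O(1)$ once every class is in use. The earlier bound was $O(T^{(3+q)/4})$ for $0<q<1$.

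## Introduction

A matching in a bipartite graph pairs nodes of one side with neighbors on the other, using each node at most once. On advertising or labor platforms, one side is present from the start, the other is revealed node by node, and a pairing cannot be undone. Such markets are typically sparse and made of groups. The sparse stochastic block model (SBM) retains both features: expected degrees are bounded, and the probability of an edge depends on the classes of its endpoints.

Cherifa, Calauzènes and Perchet [6] studied the Balance rule in this model. It sends each arrival to the class that is currently most likely to contain a free neighbor. The *ex-ante* version chooses before seeing the edges, and the *ex-post* version chooses among the classes that do contain a free neighbor. Because the rule is discontinuous, its limit is a differential inclusion rather than an ODE.

The main theorem of [6] bounds the distance to this limit by roughly $N^{3/4}$, with constants that grow with the horizon. Their regret bound for unknown parameters inherits this error, and they leave the analysis of an upper confidence bound (UCB) policy open. We show that the discontinuity costs nothing in the rate.

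- **Known probabilities.**
  - For Ex-ante Balance we prove an $\ell_1$ error of order $\sqrt N$ with Gaussian tails, uniformly in time. The leading term involves no parameter of the model (Theorem 1), and its order is optimal (Theorem 2).
  - For Ex-post Balance, and for index policies whose priorities may depend on the arriving class, we obtain a unique fluid limit and the same rate (Theorem 3). This limit differs from the ex-post inclusion stated in [6].
- **Unknown probabilities.** We give a UCB policy whose regret against Ex-ante Balance is generically bounded or logarithmic (Theorem 4). The logarithm cannot be removed in general (Proposition 5).

### Related works

Online matching goes back to [12], and Balance to [11]. Much of the literature concerns competitive ratios; see [8] for recent work on stochastic arrivals. Greedy has been analyzed on Erdős–Rényi graphs [15] and on configuration models [16]. For the sparse SBM, [4] compares several online heuristics and [1] computes offline matching rates. The closest work to ours is [6], from which we take the model, the two Balance policies and the ex-ante limit.

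The differential equation method [19, 20] requires a Lipschitz drift. Gast and Gaujal [9] allow discontinuities, and the exponent $3/4$ in [6] comes from their bound. For Max-Weight scheduling, Sharifnassab, Tsitsiklis and Golestani [18] bound the fluid error by a multiple of the cumulative noise. We pursue the same kind of estimate, but their theorem concerns piecewise constant subgradient flows and does not cover our dynamics. Our piecewise linear Lyapunov function is in the spirit of the work of Dupuis and Ishii [7] on the Skorokhod problem.

The learning problem is related to optimal discovery [5] and to rotting bandits [10, 17]. From these works we borrow the optimality of the greedy oracle and the comparison of over-selected with under-selected arms. Reducing the exploration bonus to remove logarithms is an idea from [3].

## 1 Model

There are $N$ offline nodes in classes $c\in[C]$. We condition on their labels, so class $c$ has $Nb_c\ge1$ nodes. Online nodes $t=1,2,\dots$ have independent classes $d(t)\in[D]$ with law $\nu$. Given the classes, edges are independent and have probability $a_{c,d}/N$, where $0\le a_{c,d}\le a$. We assume $N\ge\max(2,2a)$ and $L_c:=\sum_d\nu(d)a_{c,d}>0$. The latter only excludes classes that never receive an edge.

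Let $M_c(t)$ be the number of matched nodes of class $c$ after $t$ arrivals, and let $X_c(t)=Nb_c-M_c(t)$. The matching has size $\|M(t)\|_1$. Let $C(t)$ be the set of classes in which node $t$ has a free neighbor. Put
$$
\varphi_p(j)=1-(1-p)^j,\qquad h_c(j)=\sum_d\nu(d)\varphi_{a_{c,d}/N}(j),\qquad f_c(x)=\sum_d\nu(d)\big(1-e^{-a_{c,d}x}\big).
$$
Thus $h_c(j)$ is the probability that an arrival has a neighbor among $j$ given nodes of class $c$. On $\mathbb R_+$, $f_c$ is strictly increasing and $a$-Lipschitz. Since $p\le-\log(1-p)\le p+p^2$ for $p\le1/2$, we have for $j\le Nb_c$
$$
1-e^{-a_{c,d}j/N}\le\varphi_{a_{c,d}/N}(j)\le1-e^{-a_{c,d}(j+ab_c)/N},\qquad f_c\Big(\frac jN\Big)\le h_c(j)\le f_c\Big(\frac{j+ab_c}N\Big).\tag{1}
$$

In statements about a *fixed instance*, $(a_{c,d})$, $\nu$ and $b$ are fixed, and $N\to\infty$ with all $Nb_c$ integers. Ties may be broken arbitrarily throughout.

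## 2 Known connection probabilities

### 2.1 Ex-ante Balance

At time $t$, Ex-ante Balance selects $c_t\in\arg\max_c h_c(X_c(t-1))$. It matches $t$ in that class if $c_t\in C(t)$. The inclusion associated with it in [6] is
$$
\dot m\in\operatorname{conv}\Big\{f_c(b_c-m_c)\,e_c:\ c\in\arg\max_k f_k(b_k-m_k)\Big\},\qquad m(0)=0.\tag{2}
$$
Solutions are absolutely continuous and satisfy the inclusion almost everywhere.

The policy keeps all classes in use at a common success probability, which we call the level. Define
$$
\xi_c(v)=\max\{x\in[0,b_c]:f_c(x)\le v\},\qquad \Xi=\sum_c\xi_c,\qquad u_0=\max_cf_c(b_c).
$$
The map $\Xi$ is an increasing bijection from $[0,u_0]$ to $[0,1]$. Its inverse $\Phi$ is $a$-Lipschitz, because $\xi_c$ has slope at least $1/a$ on $[0,u_0]$ for a class attaining $u_0$. Set
$$
\dot z=-\Phi(z),\quad z(0)=1,\qquad u(s)=\Phi(z(s)),\qquad m_c(s)=b_c-\xi_c(u(s)).\tag{3}
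$$
The level $u$ is positive and decreases strictly to $0$. Formula (3) is a compact form of the phase-by-phase solution in [6, Theorem 3].

**Theorem 1.** *The function $m$ in (3) is the unique solution of (2). For every $\delta\in(0,1)$, with probability at least $1-\delta$, Ex-ante Balance satisfies*
$$
\sup_{t\ge0}\ \sum_{c=1}^C\big|M_c(t)-Nm_c(t/N)\big|\ \le\ 4\sqrt{N\log(2/\delta)}+2C+2a+1.
$$

After division by $N$, the error $(N\delta)^{-1/4}$ of [6, Theorem 2] becomes $\sqrt{\log(2/\delta)/N}$. The horizon no longer appears, and the bound is informative whenever $C+a=o(N)$. The next result shows that the rate is exact on every instance.

**Theorem 2.** *For every fixed instance and every $s>0$,*
$$
\frac{\|M(\lfloor sN\rfloor)\|_1-N\|m(s)\|_1}{\sqrt N}\ \Longrightarrow\ \mathcal N(0,\sigma^2(s)),\qquad \sigma^2(s)=u(s)^2\int_0^s\frac{1-u(r)}{u(r)}\,dr>0.
$$

Both theorems are proved in Appendix B.

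### 2.2 Ex-post Balance and index policies

Ex-post Balance maximizes $h_c(X_c(t-1))$ over $c\in C(t)$ only. An arrival with no free neighbor in the best class falls back on the next one. All classes therefore move at once, and the state is no longer described by one level.

We treat a larger family. Let $I_{c,d}:\mathbb R\to\mathbb R$ be functions such that, for some $\kappa\ge1$,
$$
x-y\le I_{c,d}(x)-I_{c,d}(y)\le\kappa(x-y)\qquad\text{for }y\le x.\tag{4}
$$
When a node of class $d$ arrives, an *index policy* gives each class $c$ a score between $I_{c,d}(X_c/N)$ and $I_{c,d}((X_c+a)/N)$. If $C(t)\neq\emptyset$, it matches the node in a class of $C(t)$ with the largest score.

Ex-post Balance is an index policy. Let $\lambda=e^{-2a}\min_cL_c$, take $I_{c,d}=f_c/\lambda$ on $[0,2]$, and extend it by its tangent lines. By (1), the scores $h_c/\lambda$ are allowed. Condition (4) holds with $\kappa=e^{2a}\max_cL_c/\min_cL_c$, and $I'_{c,d}$ is $a\kappa$-Lipschitz.

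The rule that prefers the largest remaining fraction $X_c/(Nb_c)$ is another example. So is the rule with scores $\varphi_{a_{c,d}/N}(X_c)$, which uses the arriving class, when all $a_{c,d}>0$.

To describe the limit, let $g_{c,d}(x)=1-e^{-a_{c,d}\max(x,0)}$. For $x\in\mathbb R^C$, define
$$
G(x)=\sum_d\nu(d)\sum_{\emptyset\ne\mathcal S\subseteq[C]}\ \prod_{c\in\mathcal S}g_{c,d}(x_c)\prod_{c\notin\mathcal S}\big(1-g_{c,d}(x_c)\big)\ \operatorname{conv}\Big\{e_c:c\in\arg\max_{k\in\mathcal S}I_{k,d}(x_k)\Big\},
$$
where sums of sets are Minkowski sums.

**Theorem 3.** *Under (4), the inclusion $\dot m\in G(b-m)$, $m(0)=0$, has a unique solution on $\mathbb R_+$. For every associated index policy and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\sup_{t\ge0}\|M(t)-Nm(t/N)\|_1\le K\Big(4\sqrt{N\log(2C/\delta)}+a+1\Big),
$$
*where $K=K_1:=20(1+aC)(2\kappa)^{C-1}$.*

*If the indices do not depend on $d$ and have $a\kappa$-Lipschitz derivatives, as for Ex-post Balance, one may instead take $K=K_2:=720(1+a)\kappa^4C^2$.*

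The proof is in Appendix C. For $C=1$ the ex-ante and ex-post policies coincide, so Theorem 2 shows that the order $\sqrt N$ cannot be improved.

The ex-post inclusion in [6, Appendix C.3] removes exhausted classes but has no fallback term. It describes a policy that checks for a free *node* rather than a free *neighbor*, and the difference is of first order. Take $C=2$, $D=1$, $b=(1/2,1/2)$ and $a_{1,1}=a_{2,1}=a$. That inclusion gives $\dot z=-(1-e^{-az/2})$ for the free fraction $z$. Theorem 3 gives $\dot z=-(1-e^{-az})$, which is the equation of Greedy on this Erdős–Rényi graph [15].

## 3 Unknown connection probabilities

Now the learner knows $\nu$, the class sizes and the bound $a$, but not $(a_{c,d})$. Like the learning policy of [6], it is *ex-ante*: it selects $c_t$ using only the past, and matches $t$ in that class if possible. It then observes $d(t)$ and whether the match succeeded.

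### 3.1 UCB-Balance

Let $\ell=3\log N$ and $\beta(k)=\min\{N^{1/3},\,2\sqrt{k\ell}+2\ell\}$.

> **UCB-Balance.** At each round:
> 1. For each class $c$, let $j_1,\dots,j_n$ be its numbers of free nodes at its previous selections. Let $S_{c,d}$ count its matches with arrivals of class $d$.
> 2. Let $\hat p_{c,d}$ be the largest $p\in[0,a/N]$ such that $\nu(d)\sum_{i\le n}\varphi_p(j_i)\le S_{c,d}+\beta(S_{c,d})$.
> 3. Select a class maximizing $\hat h_c=\sum_d\nu(d)\varphi_{\hat p_{c,d}}(X_c)$.

The policy does not use the horizon.

### 3.2 Regret

Let $M$ and $\hat M$ refer to Ex-ante Balance and to the learner, and put
$$
R(T)=\mathbb E\|M(T)\|_1-\mathbb E\|\hat M(T)\|_1.
$$
This is the expectation of the regret defined in [6]. Ex-ante Balance is optimal among ex-ante policies (Appendix D.1), so $R(T)\ge0$.

**Theorem 4.** *UCB-Balance has the following guarantees.*

1. *Fix an instance and $\alpha>0$, and let $T=\lfloor\alpha N\rfloor$. If $f_c(b_c)\ne u(\alpha)$ for all $c$, then $R(T)=O(\log T)$. If $f_c(b_c)>u(\alpha)$ for all $c$, then $R(T)=O(1)$.*
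2. *There is a constant $K'=K'(a,C,D)$ such that, for all instances and all $T$, $R(T)\le K'N^{1/3}$. Moreover, $\mathbb E\big|\|M(T)\|_1-\|\hat M(T)\|_1\big|\le K'\sqrt N$ under any coupling of the two runs.*

The first condition in part 1 excludes at most $C-1$ values of $\alpha$, and the second holds for all large $\alpha$. Part 2 covers the excluded values, as well as the realized regret. The logarithm is the price of ruling out a class that could have been useful.

**Proposition 5.** *Fix $a,b,\nu,\alpha$ and $\gamma\in(0,1)$, and let $T=\lfloor\alpha N\rfloor$. Suppose an ex-ante policy has regret $O(N^\gamma)$ for every fixed matrix $(a_{c,d})$. Then its regret is $\Omega(\log T)$ whenever some class satisfies $f_c(b_c)<u(\alpha)<1-e^{-ab_c}$.*

## 4 Conclusion

Balance stays within order $\sqrt N$ of its fluid limit at all times, whether it chooses before or after seeing the edges, and this order is optimal. Learning the parameters of Ex-ante Balance generically costs only a bounded or logarithmic number of matches. These regret bounds do not compare the learner with policies that use the arriving class. We also do not know whether the exponential dependence on $C$ in $K_1$ is necessary.

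## References

[1] T. Ameen, F. Sentenac, S. H. Yu. Flexibility allocation in random bipartite matching markets: exact matching rates and dominance regimes. arXiv:2604.02295, 2026.

[2] J.-P. Aubin, A. Cellina. *Differential Inclusions*. Springer, 1984.

[3] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

[4] A. Brandenberger, B. Chin, N. S. Sheffield, D. Shyamal. Matching algorithms in the sparse stochastic block model. AofA, 2024.

[5] S. Bubeck, D. Ernst, A. Garivier. Optimal discovery with probabilistic expert advice: finite time analysis and macroscopic optimality. *JMLR* 14, 2013.

[6] M. Cherifa, C. Calauzènes, V. Perchet. Online matching on stochastic block model. arXiv:2506.04921, 2025.

[7] P. Dupuis, H. Ishii. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. *Stochastics and Stochastics Reports* 35, 1991.

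[8] P. Dütting, M. Feldman, M. Molina. Optimal online stochastic matching. arXiv:2610.19866, 2026.

[9] N. Gast, B. Gaujal. Markov chains with discontinuous drifts have differential inclusion limits. *Performance Evaluation* 69, 2012.

[10] H. Heidari, M. Kearns, A. Roth. Tight policy regret bounds for improving and decaying bandits. IJCAI, 2016.

[11] B. Kalyanasundaram, K. Pruhs. An optimal deterministic algorithm for online b-matching. *Theoretical Computer Science* 233, 2000.

[12] R. Karp, U. Vazirani, V. Vazirani. An optimal algorithm for on-line bipartite matching. STOC, 1990.

[13] T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6, 1985.

[14] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[15] A. Mastin, P. Jaillet. Greedy online bipartite matching on random graphs. arXiv:1307.2536, 2013.

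[16] N. Noiry, F. Sentenac, V. Perchet. Online matching in sparse random graphs: non-asymptotic performances of greedy algorithm. NeurIPS, 2021.

[17] J. Seznec, P. Ménard, A. Lazaric, M. Valko. A single algorithm for both restless and rested rotting bandits. AISTATS, 2020.

[18] A. Sharifnassab, J. N. Tsitsiklis, S. J. Golestani. Fluctuation bounds for the Max-Weight policy, with applications to state space collapse. arXiv:1810.09180, 2018.

[19] L. Warnke. On Wormald's differential equation method. arXiv:1905.08928, 2019.

[20] N. Wormald. Differential equations for random processes and random graphs. *Annals of Applied Probability* 5, 1995.

## A Martingale bounds

The following standard estimates measure the noise by the number of successes rather than by the number of rounds. This is why the horizon disappears from our bounds.

**Lemma 1.** *Let $Y_i\in\{0,1\}$ be adapted to a filtration $(\mathcal H_i)$. Put $S_n=\sum_{i\le n}Y_i$, $A_n=\sum_{i\le n}\mathbb E[Y_i\mid\mathcal H_{i-1}]$ and $W_n=S_n-A_n$. For $l>0$, $\eta\in(0,1/2]$ and $k\ge0$, each of the following holds with probability at least $1-2e^{-l}$:*

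- *(a) $|W_n|\le l/\eta+\eta A_n$ for all $n$.*
- *(b) $|W_n|\le l/\eta+\eta S_n$ for all $n$.*
- *(c) $|W_n|\le2\sqrt{kl}+2l$ for all $n$ with $S_n\le k$. The term $2l$ can be dropped if $l\le k/4$.*

*Proof.* For real $\lambda$, the process $\exp(\lambda S_n-(e^\lambda-1)A_n)$ is a nonnegative supermartingale started at $1$. By the maximal inequality, it stays below $e^l$ with probability at least $1-e^{-l}$.

For (a), take $\lambda=\pm\eta$ and use $e^\lambda-1-\lambda\le\lambda^2$. For (b), take $e^\lambda=1\pm\eta$ and use $x-\log(1+x)\le x^2$ for $|x|\le1/2$. For (c), apply (b) with $\eta=\min(1/2,\sqrt{l/k})$. ∎

## B Ex-ante Balance

### B.1 Proof of Theorem 1

The argument has three steps:

- we solve (2) through the level;
- we bound the error, path by path, by a single scalar martingale;
- we apply Lemma 1 to that martingale.

It does not use the one-sided Lipschitz condition invoked in [6].

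**Lemma 2.** *Formula (3) gives the unique solution of (2).*

*Proof.* The functions $x_c=\xi_c(u)$ are nonincreasing and their sum $z$ is Lipschitz, so each of them is Lipschitz. We have $f_c(x_c)=\min(u,f_c(b_c))$, and the maximum of these values is $u$. If $f_c(x_c(s))<u(s)$, then $x_c=b_c$ near $s$. Since $-\sum_c\dot x_c=u$, the function $b-x$ solves (2).

Conversely, let $b-x$ be a solution. While all coordinates of $x$ are positive, $0\le-\dot x_c\le ax_c$. They therefore remain positive and nonincreasing, and $v=\max_cf_c(x_c)$ is nonincreasing.

Suppose $f_c(x_c(s))<v(s)$. If $c$ had been a maximizer earlier, $x_c$ would be constant between the last such time $s_0$ and $s$. This would give $f_c(x_c(s))=v(s_0)\ge v(s)$, a contradiction. Hence $x_c(s)=b_c$.

In all cases, then, $x_c=\xi_c(v)$. So $\tilde z=\sum_cx_c=\Xi(v)$ satisfies $\dot{\tilde z}=-v=-\Phi(\tilde z)$. Since $\Phi$ is Lipschitz, $\tilde z=z$ and $v=u$. ∎

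For the discrete process, put
$$
Z(t)=\sum_cX_c(t),\qquad U(t)=\max_ch_c(X_c(t)),\qquad W(t)=N-Z(t)-\sum_{i<t}U(i).
$$
Arrival $t+1$ is matched with conditional probability $U(t)$, so $W$ is a martingale.

**Lemma 3.** *Let $r=C+a$ and $w=\sup_t|W(t)|$. On every path and for every $t$,*
$$
\|M(t)-Nm(t/N)\|_1\le2w+2r+1,\qquad |U(t)-\Phi(Z(t)/N)|\le a(r+a)/N.
$$

*Proof.* By (1), $f_c(X_c/N)\le U$, so $X_c\le N\xi_c(U)$. If $X_c<Nb_c$, then $c$ was a maximizer just before its latest match. As $U$ is nonincreasing, $h_c(X_c+1)\ge U$, and (1) gives $N\xi_c(U)\le X_c+1+ab_c$. This last inequality is trivial if $X_c=Nb_c$. Summing over $c$,
$$
E(t):=\|N\xi(U(t))-X(t)\|_1=N\Xi(U(t))-Z(t)\in[0,r].\tag{5}
$$
The second claim follows, since $\Phi(\Xi(U))=\min(U,u_0)$ and $U\le u_0+a^2/N$.

Let $\Delta(t)=Z(t)-Nz(t/N)$ and $\bar u_t=\int_t^{t+1}u(s/N)\,ds$. Then $\Delta(0)=0$, $|\Delta(t+1)-\Delta(t)|\le1$, and
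$$
\Delta(t+1)-\Delta(t)=-\big(W(t+1)-W(t)\big)+\bar u_t-U(t).
$$
Outside $[-r-1,0]$, the term $\bar u_t-U(t)$ pushes $\Delta$ back:

- If $\Delta(t)>0$, then (5) gives $\Xi(U(t))>z(t/N)$. Hence $U(t)>u(t/N)\ge\bar u_t$.
- If $\Delta(t)<-r-1$, then $\Xi(U(t))<z(t/N)-1/N\le z((t+1)/N)$. Hence $U(t)<\bar u_t$.

Summing the increments since the latest entry into either region yields
$$
-r-2-2w\le\Delta(t)\le1+2w.
$$
All $\xi_c$ are nondecreasing, so $N\|\xi(U)-\xi(u)\|_1=N|\Xi(U)-z|=|E+\Delta|$. Therefore
$$
\|M-Nm\|_1\le E+|E+\Delta|=\max(2E+\Delta,-\Delta)\le2w+2r+1.\qquad∎
$$

*Proof of Theorem 1.* Let $l=\log(2/\delta)$. If $l>N/4$, the claim is trivial because the error is at most $N$. Otherwise, Lemma 1(c) with $k=N$ gives $w\le2\sqrt{Nl}$ with probability at least $1-\delta$. Lemmas 2 and 3 conclude. ∎

### B.2 Proof of Theorem 2

Each match removes a largest element from the multiset $\{h_c(i):c\in[C],\,1\le i\le X_c\}$. Hence the value $p_j$ of $U$ when $Z=j$ is deterministic. By Lemma 3, $p_j=\Phi(j/N)+O(1/N)$.

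Fix $y\in\mathbb R$ and let $k=\lfloor Nz(s)+y\sqrt N\rfloor$. The time $\tau$ at which $Z$ reaches $k$ is a sum of independent geometric variables with parameters $p_{k+1},\dots,p_N$. These parameters are bounded away from $0$. Riemann sums and (3) give
$$
\mathbb E\tau=N\int_{k/N}^1\frac{dx}{\Phi(x)}+O(1)=Ns-\frac{y\sqrt N}{u(s)}+O(1),
$$
$$
\frac{\operatorname{Var}\tau}N\to\int_{z(s)}^1\frac{1-\Phi(x)}{\Phi(x)^2}\,dx=\frac{\sigma^2(s)}{u(s)^2}.
$$
The limit is positive because $0<u<1$. The summands have bounded third moments, so Lyapunov's central limit theorem gives
$$
\mathbb P\big(Z(\lfloor sN\rfloor)\le k\big)=\mathbb P(\tau\le\lfloor sN\rfloor)\to\mathbb P\big(\mathcal N(0,\sigma^2(s))\le y\big).
$$
Finally, $\|M\|_1=N-Z$ and $\|m\|_1=1-z$. ∎

## C Proof of Theorem 3

We proceed as follows:

- we define approximate solutions, in a way that covers both the inclusion and the compensated random process;
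- we show that two approximate solutions stay at a distance *linear* in their tolerance;
- we bound the tolerance of the random process with Lemma 1.

Write $v(\mathcal A)=\sum_{c\in\mathcal A}v_c$. A vector $v$ is *$\varepsilon$-admissible at $x\in\mathbb R^C$* if $v_c$ is the probability of picking $c$ in an experiment of the following form.

1. Draw $d\sim\nu$.
2. Given $d$, put each $c$ in a set $\mathcal S$ independently, with some probability $q_{c,d}\in[g_{c,d}(x_c-\varepsilon),g_{c,d}(x_c+\varepsilon)]$.
3. If $\mathcal S\ne\emptyset$, pick $c\in\mathcal S$, possibly at random, such that $I_{c,d}(x_c+\varepsilon)\ge I_{k,d}(x_k-\varepsilon)$ for all $k\in\mathcal S$.

An *$\varepsilon$-solution* is a Lipschitz path $x$ with $x(0)=b$ such that $-\dot x(s)$ is $\varepsilon$-admissible at $x(s)$ for almost every $s$. If $m$ solves the inclusion of Theorem 3, then $b-m$ is an $\varepsilon$-solution for every $\varepsilon\ge0$.

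**Lemma 4.** *Let $v$ and $w$ be $\varepsilon$-admissible at $x$ and $y$ respectively, and let $\zeta=x-y$. Suppose that $\mathcal A\subseteq[C]$ is* separated*, meaning that $\zeta_c\ge2\varepsilon$ for all $c\in\mathcal A$, and*
$$
I_{c,d}(x_c)-I_{c,d}(y_c)>I_{k,d}(x_k)-I_{k,d}(y_k)+4\kappa\varepsilon\qquad(c\in\mathcal A,\ k\notin\mathcal A,\ d\in[D]).\tag{6}
$$
*Then*
$$
w(\mathcal A)-v(\mathcal A)\le a\|w\|_1\sum_{k\notin\mathcal A}(\zeta_k+2\varepsilon)_+.
$$

*Proof.* Run both experiments with the same $d$, and generate their sets $\mathcal S_x,\mathcal S_y$ from the same independent uniform variables, one per class. Since $\zeta_c\ge2\varepsilon$ on $\mathcal A$, we have $\mathcal S_y\cap\mathcal A\subseteq\mathcal S_x$.

Suppose the $y$-experiment picks $c\in\mathcal A$ and the $x$-experiment does not pick in $\mathcal A$. As $c\in\mathcal S_x$, the latter picks some $k\notin\mathcal A$, and (4) gives $I_{k,d}(x_k)\ge I_{c,d}(x_c)-2\kappa\varepsilon$. If $k$ belonged to $\mathcal S_y$, we would also have $I_{c,d}(y_c)\ge I_{k,d}(y_k)-2\kappa\varepsilon$. Adding these two inequalities contradicts (6).

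Two events must therefore occur: $\mathcal S_y$ meets $\mathcal A$, and some $k\notin\mathcal A$ lies in $\mathcal S_x\setminus\mathcal S_y$. They involve disjoint sets of classes, so they are independent given $d$. The second has conditional probability at most $a\sum_{k\notin\mathcal A}(\zeta_k+2\varepsilon)_+$. The first has probability at most $\mathbb P(\mathcal S_y\neq\emptyset)=\|w\|_1$. ∎

**Lemma 5.** *For $\varepsilon>0$, any two $\varepsilon$-solutions $x,y$ satisfy $\sup_s\|x(s)-y(s)\|_1\le K\varepsilon$, with $K$ as in Theorem 3.*

*Proof.* A coordinate of an $\varepsilon$-solution is nonincreasing, and its rate vanishes when it is at most $-\varepsilon$. Coordinate $c$ thus stays in $[-\varepsilon,b_c]$. With $\zeta=x-y$, it follows that
$$
\|\zeta(s)\|_1\le1+C\varepsilon,\qquad\int_0^\infty\|\dot y\|_1\,ds\le1+C\varepsilon.\tag{7}
$$
Since $K\ge2C$, we may assume $C\varepsilon\le1$. The integral is then at most $2$.

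Let $\Gamma_s(\mathcal A)\ge0$ be a penalty that is Lipschitz in $s$, with $\Gamma_s(\emptyset)=0$. Define
$$
V(s)=\max_{\mathcal A\subseteq[C]}\big\{\zeta(s)(\mathcal A)-\Gamma_s(\mathcal A)\big\}.
$$
Then $V$ is Lipschitz, $V(0)=0$, and
$$
\sum_c(\zeta_c)_+\le V+\max_{\mathcal A}\Gamma_s(\mathcal A).\tag{8}
$$
At almost every $s$, $\dot V(s)$ equals the derivative of any term that attains the maximum. It is zero if the empty set does. We will choose $\Gamma$ so that every nonempty maximizer $\mathcal A$ is separated. For such a maximizer, Lemma 4 gives
$$
\dot V\le a\|\dot y\|_1\sum_{k\notin\mathcal A}(\zeta_k+2\varepsilon)_++|\dot\Gamma_s(\mathcal A)|.\tag{9}
$$

*General indices.* Let $\gamma_j=5\varepsilon(2\kappa)^{C-j}$ and $\Gamma(\mathcal A)=\gamma_1+\dots+\gamma_{|\mathcal A|}$, so that $\Gamma\le2\gamma_1$. Let $\mathcal A$ be a maximizer of size $j\ge1$. Removing or adding one class shows that
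$$
\zeta_c\ge\gamma_j\ge5\varepsilon\quad(c\in\mathcal A),\qquad\zeta_k\le\gamma_{j+1}\quad(k\notin\mathcal A).
$$
For $j<C$ we have $\gamma_j\ge\kappa\gamma_{j+1}+5\kappa\varepsilon$, so (4) implies (6). For $j=C$, condition (6) is vacuous.

Each term of the sum in (9) is at most $\gamma_1$, so $V\le2aC\gamma_1$ by (7). Applying (8), and then exchanging $x$ and $y$, gives
$$
\|\zeta\|_1\le4(1+aC)\gamma_1=K_1\varepsilon.
$$

*Indices $I_c$ that do not depend on $d$.* If $720a\kappa^4C^2\varepsilon>1$, the claim follows from (7). Otherwise, let
$$
\eta=20\kappa^2\varepsilon,\qquad\omega_c(s)=\frac1{I_c'(y_c(s))}\in[1/\kappa,1],\qquad\Gamma_s(\mathcal A)=\eta\Big(2C\,\omega(\mathcal A)-\tfrac12\omega(\mathcal A)^2\Big).
$$
Let $\mathcal A$ be a nonempty maximizer and put $\rho=2C-\omega(\mathcal A)\in[C,2C]$. Removing or adding one class gives
$$
\zeta_c\ge\eta\omega_c\Big(\rho+\frac1{2\kappa}\Big)\ge2\varepsilon\quad(c\in\mathcal A),\qquad\zeta_k\le\eta\omega_k\rho\quad(k\notin\mathcal A).
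$$
Both thresholds are at most $3C\eta$. By monotonicity of the indices and Taylor's formula at these thresholds,
$$
\big[I_c(x_c)-I_c(y_c)\big]-\big[I_k(x_k)-I_k(y_k)\big]\ge\frac\eta{2\kappa}-9a\kappa C^2\eta^2\ge\frac\eta{4\kappa}=5\kappa\varepsilon.
$$
So $\mathcal A$ is separated.

The sum in (9) is at most $3C^2\eta$. Since $|\dot\omega_c|\le a\kappa|\dot y_c|$, we also have $|\dot\Gamma_s(\mathcal A)|\le2a\kappa C\eta\|\dot y\|_1$. Hence $V\le10a\kappa C^2\eta$. As $\Gamma\le2C^2\eta$, inequality (8) and symmetry give
$$
\|\zeta\|_1\le(20a\kappa+4)C^2\eta\le K_2\varepsilon.\qquad∎
$$

*Proof of Theorem 3.* A bounded set-valued map on $\mathbb R^C$ with closed graph and nonempty compact convex values admits a solution on $\mathbb R_+$ from every initial point [2, Chapter 2, §1]. The map $G$ has these properties, because the $g_{c,d}$ and $I_{c,d}$ are continuous. Uniqueness follows by letting $\varepsilon\to0$ in Lemma 5.

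Let $v_c(t)$ be the conditional probability, given the past, that arrival $t+1$ is matched in class $c$. Put
$$
w=\max_c\sup_t\Big|M_c(t)-\sum_{i<t}v_c(i)\Big|,\qquad x(s)=b-\int_0^sv(\lfloor Nr\rfloor)\,dr,\qquad\varepsilon=\frac{w+1+a}N.
$$
For $t=\lfloor Ns\rfloor$ we have
$$
x_c(s)-\varepsilon\le\frac{X_c(t)}N\le\frac{X_c(t)+a}N\le x_c(s)+\varepsilon.
$$
Given the past and $d(t+1)$, the events $\{c\in C(t+1)\}$ are independent. By (1) and the definition of an index policy, $v(t)$ is therefore $\varepsilon$-admissible at $x(s)$. Thus $x$ is an $\varepsilon$-solution on every path, and Lemma 5 gives
$$
\|M(t)-Nm(t/N)\|_1\le Cw+NK\varepsilon\le K(2w+1+a).
$$
Let $l=\log(2C/\delta)$. If $l>N/4$, the theorem is trivial because the error is at most $N$. Otherwise, Lemma 1(c) and a union bound give $w\le2\sqrt{Nl}$ with probability at least $1-\delta$. ∎

## D Proofs of Theorem 4 and Proposition 5

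We first run the learner and Ex-ante Balance on the same randomness. We then control the estimates, and bound the regret one class at a time.

### D.1 A common construction

For each class $c$, independently, generate in advance the arrival classes and outcomes obtained by selecting $c$ forever. Call this sequence the *tape* of $c$. An ex-ante policy has the correct law if its $i$-th selection of $c$ reads the $i$-th entry of this tape.

Let $j_{c,i}$ be the number of free nodes before entry $i$. The *value* of that entry is $\mu_c(i)=h_c(j_{c,i})$, which is nonincreasing in $i$. Put $A_c(n)=\sum_{i\le n}\mu_c(i)$.

Let $n_c$ and $n_c^*$ count the selections of $c$ in $T$ rounds by the learner and by Balance. Then
$$
R(T)=\mathbb E\mathcal R,\qquad\mathcal R=\sum_cA_c(n_c^*)-\sum_cA_c(n_c).
$$
Balance reads entries of values $U(0)\ge\dots\ge U(T-1)\ge U(T)$ in its first $T+1$ rounds. Every entry that it has not read after $T$ rounds has value at most $U(T)$. It thus reads $T$ entries of largest value, and $\mathcal R\ge0$ for every ex-ante policy.

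Let $S_{c,d}(n)$ count the matches with class $d$ among the first $n$ entries of tape $c$. With $B=N^{1/3}$, define
$$
W_{c,d}(n)=S_{c,d}(n)-\nu(d)\sum_{i\le n}\varphi_{a_{c,d}/N}(j_{c,i}),\qquad W^*=\sum_{c,d}\sup_n|W_{c,d}(n)|,
$$
$$
\Lambda=\inf\{\lambda\ge0:|W_{c,d}(n)|\le B+\lambda A_c(n)\text{ for all }c,d,n\}.
$$
Let $\mathcal G$ be the event on which
$$
\Lambda\le N^{-1/6},\qquad W^*\le N^{2/3},\qquad|W_{c,d}(n)|\le2\sqrt{\ell S_{c,d}(n)}+2\ell\ \text{ for all }c,d,n.
$$

Until an instance is fixed, implicit constants depend only on $a,C,D$. We may assume that $N$ is large, since matchings have size at most $N$.

Lemma 1(a) gives $\mathbb P(\Lambda>\lambda)\le2CDe^{-B\lambda}$ for $\lambda\le1/2$. Apply Lemma 1(c) with $k=N$ to control $W^*$, and with a union bound over $k\le N$ for the last condition in $\mathcal G$. This gives
$$
\mathbb P(\mathcal G^c)=O(N^{-2}),\qquad\mathbb E[\Lambda^2;\mathcal G]=O(B^{-2}),\qquad\mathbb E[(W^*)^2]=O(N).\tag{10}
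$$
Since $\mathcal R\le N+W^*$, we get $\mathbb E[\mathcal R;\mathcal G^c]=O(1)$. The martingale of Lemma 3 is bounded by $W^*$, so on $\mathcal G$
$$
\sup_t|U(t)-u(t/N)|=O(N^{-1/3}).\tag{11}
$$

### D.2 Proof of Theorem 4

Put $\theta=e^{-2a}$.

**Lemma 6.** *Suppose $c$ has been selected $n\ge1$ times. Write $\mu=\mu_c(n+1)$, $W_d=W_{c,d}(n)$ and $\beta_d=\beta(S_{c,d}(n))$. Then*
$$
-\frac{\mu}{\theta^2A_c(n)}\sum_d(|W_d|-\beta_d)_+\ \le\ \hat h_c-\mu\ \le\ \frac{\mu}{\theta^2A_c(n)}\sum_d(|W_d|+\beta_d).
$$
*On $\mathcal G$, for every $n\ge0$, we have $\hat h_c\ge(1-D\Lambda/\theta^2)\mu$.*

*Proof.* For $p\le a/N$ and $j\le N$, the derivative $\partial_p\varphi_p(j)$ lies in $[\theta j,j]$. Let $J=\sum_{i\le n}j_{c,i}$ and $p_d=a_{c,d}/N$. The constraint defining $\hat p_{c,d}$ gives
$$
\nu(d)\theta J(\hat p_{c,d}-p_d)_+\le|W_d|+\beta_d.
$$
If $\hat p_{c,d}<p_d$, that constraint holds with equality, so
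$$
\nu(d)\theta J(p_d-\hat p_{c,d})\le(|W_d|-\beta_d)_+.
$$
Moreover, $\theta L_cj/N\le h_c(j)\le L_cj/N$, which implies $X_c/J\le\mu/(\theta A_c(n))$. The first claim follows by summing over $d$ and using $\partial_p\varphi_p(X_c)\le X_c$.

On $\mathcal G$ we have $(|W_d|-\beta_d)_+\le\Lambda A_c(n)$, whichever term attains the minimum in $\beta$. This proves the second claim for $n\ge1$. For $n=0$, $\hat p_{c,d}=a/N$ and so $\hat h_c\ge\mu$. ∎

*Decomposition of the regret.* Let $\bar\mu=\max_c\mu_c(n_c+1)$ be the largest value that the learner leaves unread, and let $k$ be a class attaining it. Both policies read $T$ entries, so
$$
\mathcal R\le\sum_cR_c,\qquad R_c=\sum_{i\le n_c}(\bar\mu-\mu_c(i))_+.
$$
Work on $\mathcal G$. Only classes with $R_c>1$ need attention. For such a class, $n_c\ge2$ and $\mu^\circ:=\mu_c(n_c)<\bar\mu$.

A class has a positive index exactly when it has a free node. Class $k$ has one throughout, so no exhausted class is selected, and $\mu^\circ>0$. Put
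$$
\rho=\bar\mu/\mu^\circ-1,\qquad A=A_c(n_c-1).
$$

The entries $i<n_c$ with $\mu_c(i)<\bar\mu$ form an interval, and each contributes at most $\rho\mu_c(i)$ to $R_c$. Every match lowers $h_c$ by at least $\theta L_c/N$, while $\bar\mu-\mu^\circ\le\rho L_c$. The interval therefore contains at most $\rho N/\theta$ matches, and its values sum to at most $\rho N/\theta+2W^*$. Thus
$$
R_c\le1+\rho\min\{A,\ \rho N/\theta+2W^*\}.\tag{12}
$$

Consider the round in which $c$ is selected for the last time. The current value $\mu'$ of class $k$ is at least $\bar\mu$, and $\hat h_k\le\hat h_c$. Let $H=\sum_d(|W_d|+\beta_d)$ for class $c$ at this round, so that $H\le D(2B+\Lambda A)$. Lemma 6 gives
$$
(1-D\Lambda/\theta^2)\,\bar\mu\le\hat h_c\le\Big(1+\frac H{\theta^2A}\Big)\mu^\circ.
$$
Consequently,
$$
\rho=O(\Lambda+H/A)=O(\Lambda+B/A).\tag{13}
$$

*Proof of part 2.* If $A\le B^2$, then (12) and (13) give $R_c=O(\Lambda B^2+B)$. If $A>B^2$, they give
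$$
R_c=O\big(1+N(\Lambda+1/B)^2+(W^*)^2/N\big).
$$
By (10), $R(T)=O(N^{1/3})$. These bounds also show that $\sum_cR_c=O(N^{2/3})$ on $\mathcal G$.

On the tapes, the two matching sizes differ by at most $\mathcal R+2W^*$. By Theorem 1, each size is then within $O(\sqrt N)$, in $L^1$, of the deterministic number $N\|m(T/N)\|_1$. This property depends only on the marginal laws, so the last claim holds under any coupling.

*Proof of part 1.* Constants may now depend on the instance and on $\alpha$. All estimates below are uniform on $\mathcal G$.

We first show that $\bar\mu=u(\alpha)+o(1)$. The learner misses one of the first $T+1$ entries read by Balance, so $\bar\mu\ge U(T)$. Since Balance reads $T$ entries of largest value,
$$
\sum_{t<T}(\bar\mu-U(t))_+\le\sum_cR_c=O(N^{2/3}).
$$
Keeping the last $\lceil N^{5/6}\rceil$ terms gives $\bar\mu\le U(T-\lceil N^{5/6}\rceil)+O(N^{-1/6})$. The claim follows from (11).

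Suppose $f_c(b_c)<u(\alpha)$. Then $\rho$ is bounded below by a positive constant. As $\Lambda=o(1)$, (13) gives $\rho A=O(H)$, and hence $A=O(H)$. On $\mathcal G$, each $S=S_{c,d}(n_c-1)$ satisfies $S\le A+2\sqrt{\ell S}+2\ell$, so $S\le2A+8\ell$. Therefore $H=O(\sqrt{\ell A}+\ell)$. It follows that $A$ and $H$ are $O(\ell)$, and (12) gives $R_c=O(\log N)$.

Suppose $f_c(b_c)>u(\alpha)$. By its last selection, the value of $c$ has fallen from at least $f_c(b_c)$ to $\mu^\circ\le u(\alpha)+o(1)$. Each match lowers it by at most $a/N$, so $\Omega(N)$ matches have occurred. Since $W^*\le N^{2/3}$, we get $A=\Omega(N)$. By Lemma 6, at that round
$$
\hat h_c\le\mu^\circ\big(1+O((W^*+B)/N)\big)\le u(\alpha)+o(1).
$$
The second claim of Lemma 6 now gives $\mu'\le u(\alpha)+o(1)$.

We also have $f_k(b_k)>u(\alpha)$, because $\mu_k(1)\ge\bar\mu$ and the case $f_k(b_k)=u(\alpha)$ is excluded. The argument just used for $c$ then shows that $A_k=\Omega(N)$ at this round. Lemma 6 gives $\hat h_k\ge\bar\mu(1-O(W^*/N))$.

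Since $\hat h_k\le\hat h_c$, we conclude that $\rho=O((W^*+B)/N)$. By (12),
$$
R_c=O\big(1+(W^*+B)^2/N\big),
$$
which has bounded expectation by (10). Summing over the classes proves part 1. ∎

### D.3 Proof of Proposition 5

We use the change of measure of Lai and Robbins [13]. Let $\mathbb P$ refer to the given instance. Let $\tilde{\mathbb P}$ refer to the instance in which every entry of row $c$ is replaced by $a$, and let $\tilde u$ be its level.

We claim that $\tilde u(\alpha)<1-e^{-ab_c}$. The two functions $\Xi$ agree on $[1-e^{-ab_c},\infty)$. If the claim failed, (3) would therefore give $u(\alpha)=\tilde u(\alpha)\ge1-e^{-ab_c}$, contrary to the hypothesis.

Under either instance, $\mathcal R$ is the sum of $|\mu-U(T)|$ over the values $\mu$ of the entries read by exactly one of the two policies. By (11), there is $\eta\in(0,b_c/2)$ such that, with $n=\lfloor\eta N\rfloor$ and $N$ large, the following hold on the respective events $\mathcal G$:

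- Under $\mathbb P$, all values of tape $c$ are at most $U(T)-\eta$. Hence $\mathcal R\ge\eta n_c$.
- Under $\tilde{\mathbb P}$, its first $2n$ values are at least $U(T)+\eta$. Hence $\mathcal R\ge\eta n$ if $n_c\le n$.

The assumed regret bound and Markov's inequality give
$$
\mathbb P(n_c>n)+\tilde{\mathbb P}(n_c\le n)=O(N^{\gamma-1}).
$$

Stop the observations at time $T$, or when $c$ is selected for the $(n+1)$-th time, before the outcome is seen. The event $\{n_c>n\}$ is determined by the stopped observations. Under $\tilde{\mathbb P}$, the success probabilities in the first $n$ selections of $c$ are bounded away from $0$ and $1$. By the chain rule, the Kullback–Leibler divergence between the stopped laws is $O(\mathbb En_c)$.

The Bretagnolle–Huber inequality [14, Theorem 14.2] states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $E$. It yields $\mathbb En_c=\Omega(\log N)$. Finally, $R(T)\ge\eta\,\mathbb En_c-O(1)=\Omega(\log T)$. ∎
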